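# A Pigeonhole Proof of the Forking Theorem for Bounded Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

The forking theorem of *Streaming Geometric Problems with Bounded Deletions* [SBD] makes a deterministic insertion-only streaming algorithm tolerate $z$ deletions. It requires that the algorithm keep a subset of its input, and that its guarantee survive the deletion of up to $z$ points outside that subset. If the algorithm keeps $s$ points and $m$ further words, the theorem gives memory $O(s^z(s+m))$.

We reprove the theorem by one application of the pigeonhole principle. The tree of executions in [SBD] is replaced by a chain of $z+1$ executions, a construction of Mirzasoleiman, Karbasi, and Krause [MKK17]. For problems on point sets, the setting in which the theorem is stated, the proof also lowers the memory to $O(z(s+m))$. For objectives that depend on the order of the stream, we give a separate short proof of the original bound.

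## 1 Introduction

**Bounded deletions.** A one-pass algorithm reads a stream $P$ and is afterwards told that a set $D\subseteq P$ of at most $z$ points has been deleted. From its memory alone, it must approximate the optimum on $P\setminus D$. Deletions that arrive during the stream can be set aside until the end, at a cost of $O(z)$ words.

**The forking theorem.** Many insertion-only algorithms keep a small subset of the input, called the summary, and are harmed only by deletions that hit it. The main theorem of [SBD] (Theorem 2.1 there) extends such algorithms to bounded deletions. Its proof starts a new execution whenever a point enters a summary, and prunes a subtree whenever a point leaves one. A query descends the resulting tree, guided by timestamps. The analysis must track what each node has read and show that the nodes needed by the descent exist. We know of no other proof of the theorem.

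**Disjoint summaries.** Protecting against $z$ removals by keeping $z+1$ disjoint solutions is an old idea. It underlies sparse connectivity certificates [NI92], recently used for spanning trees in bounded-deletion streams [CHH+26], and the peeling of coresets [AHY08].

The closest work is the Robust-Streaming algorithm for submodular maximization [MKK17]. It chains copies of an insertion-only algorithm, passes each copy's discarded elements to the next, and likewise passes on the surviving elements of a copy hit by a deletion. The construction below is theirs, with deletions postponed to query time. Our contribution is to show that it proves the forking theorem under that theorem's own hypotheses.

### 1.1 Our Results

Theorem 2.1 has the hypotheses and approximation factor of the forking theorem, with memory linear in $z$. Its proof uses no outside result. Corollary 2.2 records the effect on the minimum enclosing ball (MEB) and $k$-center algorithms of [SBD]; see Table 1.

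| Problem | Approx. | Memory in [SBD] | Memory here |
|---|---|---|---|
| Point-set problem with a $(\beta,s,m)$-$z$-forkable algorithm | $\beta$ | $O(s^z(s+m))$ | $O(z(s+m))$ |
| MEB | $1.22+O(\varepsilon)$ | $(1/\varepsilon)^{O(z)}$ | $O(\frac{z}{\varepsilon^2}\log\frac1\varepsilon)$ |
| $k$-center | $2+O(\varepsilon)$ | $O((\frac k\varepsilon\log\frac1\varepsilon)^{z+1})$ | $O(\frac{zk}{\varepsilon}\log\frac1\varepsilon)$ |

*Table 1: Memory for at most $z$ deletions, counting one word per point. The last two rows rely on the forkability of the base algorithms, as established in [SBD].*

Although the forking theorem is stated for point sets, [SBD] also applies it to histograms, where the order of arrival is part of the instance. Our chain reorders points, so we do not claim the linear bound there. Proposition 2.3 covers this use, with the original memory bound.

**Techniques: a chain of executions.** Each execution reads exactly the points that its predecessor throws away. The $z+1$ summaries are therefore disjoint, and one of them avoids $D$. The corresponding execution has missed some points, but all of them are still stored in earlier summaries. We feed it those that were not deleted and return its answer.

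## 2 Streaming with Bounded Deletions

Section 2.1 contains the whole proof of the main theorem. Section 2.2 gives two applications, and Section 2.3 treats order-dependent objectives.

### 2.1 The Chain Framework

**Problem setting.** A minimization problem $\Pi$ assigns a value $\mathrm{OPT}(P)\ge 0$ to each finite point set $P$. A stream lists the points of such a set in an arbitrary order, and we use the same letter for both. A *$\beta$-approximation* on $P$ is a number between $\mathrm{OPT}(P)$ and $\beta\cdot\mathrm{OPT}(P)$.

**Subset-based streaming algorithms.** Such an algorithm ALG is deterministic. Its state consists of a *summary* $Q$ of at most $s$ input points, initially empty, and at most $m$ words of metadata. We write $Q(P)$ and $\mathrm{OUT}(P)$ for its summary and output after reading $P$. Both may depend on the order of $P$.

A point can enter the summary only on arrival. That is, if $Pp$ denotes $P$ followed by a new point $p$, then

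$$Q(Pp)\subseteq Q(P)\cup\{p\}. \tag{1}$$

This is the convention on which the node-creation and pruning rules of [SBD] rest.

**$z$-forkability.** Let $z\ge1$, $\beta\ge1$, $s\ge2$, and $m\ge1$. Following [SBD], we call ALG *$(\beta,s,m)$-$z$-forkable* if it has the following property.

- **Stability.** For every stream $P$ and every $D\subseteq P\setminus Q(P)$ with $|D|\le z$,

$$\mathrm{OPT}(P\setminus D)\le \mathrm{OUT}(P)\le\beta\cdot \mathrm{OPT}(P\setminus D). \tag{2}$$

**Main result.**

**Theorem 2.1.** *Let $\Pi$ be a minimization problem on finite point sets that has a $(\beta,s,m)$-$z$-forkable algorithm* ALG. *Then there is a deterministic one-pass algorithm using $O(z(s+m))$ words that reads a stream $P$ and answers any query $D\subseteq P$, $|D|\le z$, with a $\beta$-approximation on $P\setminus D$.*

Since $z\le s^z$, this implies the forking theorem.

**The chain.** Run $z+1$ executions $A_0,\dots,A_z$ of ALG, with summaries $Q_0,\dots,Q_z$. The stream goes to $A_0$. Every point that $A_i$ drops, whether on arrival or later, goes to $A_{i+1}$. Points dropped by $A_z$ are forgotten.

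**Update algorithm.** When $p$ arrives, set $X\leftarrow\{p\}$. Then, for $i=0,\dots,z$:

(i) Set $Y\leftarrow Q_i\cup X$.

(ii) Feed the points of $X$ to $A_i$ one at a time, updating $Q_i$.

(iii) Set $X\leftarrow Y\setminus Q_i$.

**Query algorithm.** Given $D$:

(i) Find an index $i$ with $Q_i\cap D=\emptyset$, and let $H=Q_0\cup\dots\cup Q_{i-1}$.

(ii) Feed the points of $H\setminus D$ to a copy of $A_i$, and return its output.

**Proof of Theorem 2.1.** Let $P_i$ be the set of points fed to $A_i$ during the stream.

*Disjointness.* By (1), a point dropped by $A_i$ never returns to $Q_i$. Hence no execution receives a point twice, and $P_{i+1}=P_i\setminus Q_i$. As $P_0=P$, we get

$$Q_i\subseteq P_i=P\setminus(Q_0\cup\dots\cup Q_{i-1}). \tag{3}$$

The $z+1$ summaries are thus pairwise disjoint. Since $|D|\le z$, one of them avoids $D$, so the index $i$ in the query exists.

*Approximation guarantee.* By (3), $A_i$ has read $P\setminus H$. After the query, its copy has therefore read

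$$P'=(P\setminus H)\cup(H\setminus D),$$

each point once. By (1), its summary $Q(P')$ lies in $Q_i\cup(H\setminus D)$, which avoids $D$. So (2) applies to the stream $P'$ and the deletion set $D\cap P'$, and the output is a $\beta$-approximation on $P'\setminus D=P\setminus D$.

*Memory bound.* We hold at most $z+2$ states of ALG, including the copy. The sets $X$, $Y$, and $H$ contain only previously stored points and possibly the arriving point, so each has size at most $(z+1)s+1$. The total is $O(z(s+m))$ words. $\square$

### 2.2 Minimum Enclosing Ball and $k$-Center

This subsection imports two facts from [SBD], valid for all $z\ge1$ and $0<\varepsilon\le1/10$.

- For MEB in $\mathbb R^d$, the Guarded Ball Cover [HMV25] is $(1.22+2\varepsilon,s,m)$-$z$-forkable with $s,m=O(\varepsilon^{-2}\log\frac1\varepsilon)$ [SBD, Theorem 2.2].
- For metric $k$-center, a variant of StreamStrap [Guh09] is $(2+O(\varepsilon),s,m)$-$z$-forkable with $s,m=O(\frac k\varepsilon\log\frac1\varepsilon)$ [SBD, Theorem 2.10].

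**Corollary 2.2.** *Let $z\ge1$ and $0<\varepsilon\le1/10$, and count one word per point. With at most $z$ deletions, deterministic one-pass algorithms approximate the MEB radius within $1.22+2\varepsilon$ using $O(\frac z{\varepsilon^2}\log\frac1\varepsilon)$ words, and the $k$-center objective within $2+O(\varepsilon)$ using $O(\frac{zk}\varepsilon\log\frac1\varepsilon)$ words.*

*Proof.* Both objectives depend only on the point set, so Theorem 2.1 applies with the parameters above. $\square$

### 2.3 Order-Dependent Objectives

Now allow $\mathrm{OPT}$ to depend on the order of the stream, and read $P\setminus D$ as a subsequence, in (2) as well. Here we keep the tree of [SBD]. We define it directly from the current stream, which removes the need for timestamps and for separate creation and pruning rules.

**Proposition 2.3.** *If an order-dependent problem has a $(\beta,s,m)$-$z$-forkable algorithm, then the conclusion of Theorem 2.1 holds for it with $O(s^z(s+m))$ words.*

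*Proof.* Call a sequence $(g_1,\dots,g_j)$, with $0\le j\le z$, *admissible for $P$* if

$$g_i\in Q(P\setminus\{g_1,\dots,g_{i-1}\})\qquad\text{for all } i\le j.$$

Ordered by prefix, these sequences form a tree with at most $1+s+\dots+s^z\le 2s^z$ nodes. At the node $(g_1,\dots,g_j)$ we store the state of ALG on $P\setminus\{g_1,\dots,g_j\}$.

*Update.* Suppose $p$ arrives. By (1), $Q(Pp\setminus T)\subseteq Q(P\setminus T)\cup\{p\}$ for every set $T$. Hence erasing $p$, if present, from a sequence admissible for $Pp$ leaves one admissible for $P$.

We can therefore build the new tree from the root down. For each sequence, copy the state that the old tree stores for that sequence with $p$ erased. Feed $p$ to the copy unless $p$ occurs in the sequence. The resulting summary determines the node's children. At most two trees exist at any time, which gives the memory bound.

*Query.* Start at the root. While the current summary contains a point of $D$, append such a point to the sequence. The appended points are distinct elements of $D$, so the walk stays in the tree. It stops at a set $S\subseteq D$ with $Q(P\setminus S)\cap D=\emptyset$. Applying (2) to $P\setminus S$ and $D\setminus S$ shows that the output at this node is a $\beta$-approximation on $P\setminus D$. $\square$

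**Remark 2.4.** This update also supplies a step missing from the rules as written in [SBD]: a new node needs children for the summary points it inherits. For example, let ALG keep the largest number seen, and take $z=2$, $P=\langle1,2,3\rangle$, and $D=\{2,3\}$. Under those rules, node $\{3\}$ is created with summary $\{2\}$ and no children, while the subtree of node $\{2\}$ is pruned. The query then asks for node $\{2,3\}$, which is absent. The issue does not arise in Section 2.1, where the same $z+1$ executions run throughout.
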